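# Indeterminacy of Extended Graphon Mean-Field Games on Generic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a generic choice of network can replace the monotonicity and contraction conditions that give uniqueness in discrete-time extended graphon mean-field games. We consider finite-state games with $T$ decision times, Lipschitz and strongly concave data, and a label-independent interaction function. For each such game and a Baire-generic graphon, the equilibrium set has Hausdorff dimension at most $T(T-1)/2$. This bound is sharp. For every $T\ge2$, we construct a five-state game with a manifold of equilibria of this dimension on every graphon in a nonempty cut-norm open set. When all data are label-independent, we identify the cause. Generically, the equilibria in which the players' contributions are not proportional to their aggregates have dimension at most $(T-1)(T-2)/2$, which is again sharp. If the response is also real-analytic, we determine the exact generic dimension of the full-rank equilibria.

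## 1 Introduction

**Motivation.** Amini, Cao, Dayanıklı, Laurière, Shao and Sulem [1] introduced discrete-time graphon mean-field games (GMFGs) in which players interact through both states and actions. They prove that a graphon mean-field equilibrium (GMFE) exists, and that it is unique under an additional monotonicity or contraction condition.

Without such a condition, one may still hope that equilibria are isolated for most networks. The simplest continua of equilibria come from exact features of the network, such as a resonant eigenvalue, and the graphon is rarely known exactly. We show that this hope fails for dynamic games, and we determine by how much.

The reason is that one symmetric kernel acts at every date. If label $u$ contributes $m_t^u$ to the aggregates at time $t$ and receives $Z_t^u$, then
$$\int_0^1 m_s^uZ_t^u\,du=\int_0^1 m_t^uZ_s^u\,du,\qquad 0\le s<t<T.$$
No perturbation of the graphon breaks these $\binom T2$ identities, and each of them can make one equilibrium equation redundant.

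**Literature review.** Sufficient conditions for uniqueness in graphon games appear in [1, 9, 15, 17]. Examples of multiplicity are given in [3] for mean-field games and in [14] for graphon games.

Generic finiteness goes back to Debreu [6], with a nonsmooth version due to Rader [16]. The closest results to our question concern static network games with linear best replies [4], large crowding games [12], and first-order mean-field games [5]. They obtain isolated equilibria by perturbing the payoffs or other individual data. Restricted perturbations need not suffice [8]. In incomplete markets, redundant Walras laws produce manifolds of equilibria of computable dimension [2, 7]. The mechanism found here is analogous, with the symmetry of the graphon in place of the budget constraints.

We know of no earlier bound for generic graphons in dynamic games, and of no earlier continuum of GMFEs that persists under all small cut-norm perturbations. Our proofs use the coarea inequality and the device of adding multipliers that must vanish, familiar from conservative dynamical systems [13].

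**Contributions and structure.** Section 2 recalls the model. Throughout, we impose the concavity and Lipschitz conditions of [1] and take the interaction function to be label-independent.

1. In Section 3, we prove that the equilibrium set of a generic graphon has dimension at most $\binom T2$. No smallness condition is needed.
2. In Section 4, we attain this bound on a cut-norm open set that comes within any prescribed distance of every graphon. The game has five states and satisfies all the conditions that the existence theorem of [1] places on the data. Thus genericity of the graphon cannot replace the hypotheses of the uniqueness theorems of [1], even if only local uniqueness is sought.
3. In Section 5, for label-independent data, we show that the proportional structure of our example is necessary for any generic dimension above $\binom{T-1}2$. For real-analytic responses, we compute the exact generic dimension of the full-rank equilibria.

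The robustness in Section 4 concerns the graphon. We do not claim robustness under changes of the rewards or transitions. The lemmas are proved in Appendix A.

## 2 Graphon Mean-Field Games

### 2.1 Preliminaries on graphons

Let $I=[0,1]$. Let $\mathcal W$ be the set of symmetric measurable kernels $G:I^2\to[0,1]$, up to null sets. We give it the cut norm $\|G\|_\square=\sup_{A,A'}|\int_{A\times A'}G|$. This space is complete, since a Cauchy sequence converges to any of its weak-$*$ limit points. A property is *generic* if it holds on a dense $G_\delta$ subset of $\mathcal W$.

A kernel acts coordinatewise on $\mathbb H=L^2(I;\mathbb R^T)$. By [10, Lemma 8.12], the fourth powers of the eigenvalues of $G-G'$ on $L^2(I)$ sum to at most $4\|G-G'\|_\square$. Hence
$$\|G-G'\|_{\rm op}^4\le4\|G-G'\|_\square,\qquad G,G'\in\mathcal W.\tag{2.1}$$
Let $\mathfrak A$ be the space of antisymmetric $T\times T$ matrices. The symmetry of $G$ gives
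$$\langle Gm,\Omega m\rangle=\iint G(u,v)\,(m^v)^\top\Omega\,m^u\,du\,dv=0,\qquad m\in\mathbb H,\ \Omega\in\mathfrak A.\tag{2.2}$$
We write $\dim$ for Hausdorff dimension, with $\dim\emptyset=0$.

### 2.2 The model

The decision times are $t=0,\dots,T-1$. The state space $\mathcal X$ is finite, and the action set $\mathcal A$ is a compact interval. Given an aggregate path $z\in\mathbb R^T$, label $u$ chooses a Markov policy $a_t=\pi_t(X_t)$ to maximize
$$\mathbb E\Big[\sum_{t<T}r^u_t(X_t,a_t,z_t)+r^u_T(X_T)\Big],\qquad X_0\sim\mu^u_{\rm init},\quad X_{t+1}\sim P^u_t(\cdot\mid X_t,a_t,z_t).$$
A GMFE consists of a policy profile and $Z\in\mathbb H$ such that almost every label $u$ acts optimally against $Z^u$, and
$$Z_t^u=\int_IG(u,v)\,\mathbb E[\varphi_t(X_t^v,a_t^v)]\,dv.$$
By a *game* we mean all these data except $G$. A game is *homogeneous* if none of its data depends on the label, as in [1, Section 5]. Set
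$$f_t^u(z,V,x,a)=r_t^u(x,a,z)+\sum_{x'}P_t^u(x'\mid x,a,z)V(x').$$
Every game below satisfies the following conditions, which are Assumptions 3–5 of [1].

**Assumption 1.** The data are measurable, and the following hold uniformly in the remaining variables.

1. The rewards are bounded by $C_r$. The maps $r_t^u$ and $P_t^u$ are twice differentiable in $a$, with $|\partial^2_{aa}P_t^u|\le C_P$ and $\partial^2_{aa}r_t^u<-C_PC_r|\mathcal X|T-\epsilon_r$ for some $\epsilon_r>0$.
2. The map $P_t^u$ is Lipschitz in $(a,z)$, and $r_t^u$ is Lipschitz in $z$. The map $\partial_af_t^u$ is Lipschitz in $(z,V)\in\mathbb R\times[-TC_r,TC_r]^{\mathcal X}$, with constant $L_{f,Z}$ in $z$.
3. The function $\varphi_t$ is bounded and $L_\varphi$-Lipschitz in $a$.

The existence theorem [1, Theorem 3.6] also requires continuity of the graphon and the data in the label, and
$$L_\varphi L_{a,Z}\|G\|_2<1,\qquad L_{a,Z}:=L_{f,Z}/\epsilon_r.\tag{2.3}$$
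In [1], $\varphi$ may depend on the receiving label. Remark 4.5 shows why we exclude this.

### 2.3 Characterization of equilibria

The *response* of label $u$ is the map $B^u:\mathbb R^T\to\mathbb R^T$ defined by $B_t^u(z)=\mathbb E[\varphi_t(X_t,a_t)]$ under the optimal policy against $z$. Write $B(Z)^u=B^u(Z^u)$, $B_*=\sup_{u,z}|B^u(z)|$, and
$$\mathcal E(G)=\{Z\in\mathbb H:\ Z=GB(Z)\}.$$

**Lemma 2.1.**

(i) *The maps $B^u$ are bounded and $K$-Lipschitz for some $K$, uniformly in $u$. The set of GMFE aggregates is $\mathcal E(G)$.*

(ii) *If $G_n\to G$ in cut norm and $Z_n\in\mathcal E(G_n)$, then a subsequence of $(Z_n)$ converges to a point of $\mathcal E(G)$.*

(iii) *For closed $C\subset\mathbb H$ and $k\ge0$, the set $\{G:\dim(\mathcal E(G)\cap C)\le k\}$ is a $G_\delta$.*

For $Z\in\mathbb H$ and $m=B(Z)$, let
$$\mathcal R(Z)=\Big\{\int_I\gamma(v)m^v\,dv:\ \gamma:I\to[0,1]\text{ measurable}\Big\}.$$
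This compact convex set consists of the aggregates that a label could receive with some choice of neighbours. At an equilibrium, $Z^u\in\mathcal R(Z)$ for almost every $u$.

The span of $\mathcal R(Z)$ is the smallest subspace containing almost every $m^u$. Its dimension equals the rank of $\int mm^\top$ and is called the *rank* of $Z$. *Full rank* means rank $T$.

## 3 Dimension of the Equilibrium Set

### 3.1 Preliminary results

Call a subset of a Euclidean space *$k$-rectifiable* if it is covered by countably many Lipschitz images of subsets of $\mathbb R^k$.

**Lemma 3.1.**

(i) *Let $X$ be $k$-rectifiable. Let the matrix $\Lambda(x)$ and the vector $c(x)$ be locally Lipschitz in $x$, with $\dim\ker\Lambda(x)\le q$ on $X$. Then $\{(x,h):x\in X,\ \Lambda(x)h=c(x)\}$ is $(k+q)$-rectifiable.*

(ii) *If $Y\subset\mathbb R^e\times\mathbb R^p$ is $(p+k)$-rectifiable with $k\ge0$, then $\dim\{y:(y,\theta)\in Y\}\le k$ for almost every $\theta\in\mathbb R^p$.*

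### 3.2 Generic upper bound

**Theorem 3.2.** *For every game, the set*
$$\mathcal G=\Big\{G\in\mathcal W:\ \dim\mathcal E(G)\le\tbinom T2\Big\}$$
*is a $G_\delta$ for the cut norm and is dense for the uniform norm. It is therefore a dense $G_\delta$ for each of the cut, $L^2$ and uniform norms.*

*Proof.* By Lemma 2.1(iii), only density remains. It suffices to approximate a graphon $G$ with values in $[\eta,1-\eta]$ for some $\eta>0$.

**Step 1. Reduction to a matrix equation.** Let $\Pi$ be the orthogonal projection of $L^2(I)$ onto the space $\mathcal V$ of polynomials of degree less than $n$. Since $G$ is a compact operator, we can choose $n\ge T$ so that $R=G-\Pi G\Pi$ satisfies $K\|R\|_{\rm op}<1$.

Using an orthonormal basis, identify $\mathcal V^T$ with $\mathbb R^{n\times T}$, and the symmetric kernels in $\mathcal V\otimes\mathcal V$ with symmetric matrices $H$. For $H$ near $\Pi G\Pi$, the kernel $R+H$ is a graphon uniformly close to $G$.

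For $y\in\mathcal V^T$, the equation $Z=RB(Z)+y$ has a unique solution $Z(y)$, which is Lipschitz in $y$. Put $M(y)=\Pi B(Z(y))\in\mathbb R^{n\times T}$. Neither map depends on $H$, and
$$\mathcal E(R+H)=\{Z(y):\ y=HM(y)\}.\tag{3.1}$$

**Step 2. Counting by rank.** Consider the pairs $(y,H)$ with $y=HM(y)$ and $\operatorname{rank}M(y)=r$. Then $\operatorname{rank}y\le r$, so $y$ lies in an $r(n+T-r)$-rectifiable set. The symmetric matrices that annihilate $M(y)$ form a space of dimension $\binom{n-r+1}2$. By Lemma 3.1(i), these pairs form a rectifiable set of dimension at most
$$r(n+T-r)+\binom{n-r+1}2=\binom{n+1}2+\binom T2-\binom{T-r}2.$$
Take the union over $0\le r\le T$ and apply Lemma 3.1(ii) with $p=\binom{n+1}2$. For almost every $H$, the solutions of $y=HM(y)$ have dimension at most $\binom T2$. So does their Lipschitz image (3.1). ∎

**Remark 3.3.** Genericity is needed. Take one state, $T=1$, $\mathcal A=[-1,1]$, $\varphi=a$, and $r=kaz-a^2/2$ for $|z|\le1$. On $k$ disjoint cliques of equal size, every action profile that is constant on each clique is an equilibrium.

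If nonsymmetric $H$ are allowed, the annihilator in Step 2 has dimension $n(n-r)$, and the bound becomes $\max_r r(T-r)=\lfloor T^2/4\rfloor$. For $T\ge3$, the dimension attained in the next section therefore depends on the symmetry of the network.

## 4 Sharpness of the Bound

### 4.1 Preliminary results

Fix $T\ge2$ and a smooth even function $\psi:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals $1$ outside $(-2,2)$. Define the smooth functions
$$\beta_0(s)=\frac{\psi(s)}s,\qquad\beta_1(s)=\frac{\psi(s/3)}s,\qquad\beta_t(s)=\frac{\psi(s)}{|s|}\quad(t\ge2).$$
For $\alpha>0$, let $b(z)=\alpha\prod_{t<T}\beta_t(z_t)$, an even function on $\mathbb R^T$. Set
$$B_0(z)=\alpha\prod_{t\ge1}\beta_t(z_t),\qquad B_t(z)=b(z)z_t\quad(t\ge1).\tag{4.1}$$
This map is bounded, as is each of its derivatives. It satisfies
$$B(z)=b(z)\,z\qquad\text{whenever }|z_0-z_1|\le1.\tag{4.2}$$
Indeed, both sides vanish if $|z_1|\le3$. Otherwise $|z_0|\ge2$, and $z_0\beta_0(z_0)=1$.

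**Lemma 4.1.** *For every $\alpha>0$, the map (4.1) is the response of a homogeneous game with five states, $\mathcal A=[-1,1]$, running reward $-a^2/2$, and positive transition probabilities that are affine in $a$. The game satisfies Assumption 1, and (2.3) holds for every graphon.*

The next lemma turns pointwise identities of the response into persistent manifolds of equilibria.

**Lemma 4.2.** *Consider a homogeneous game whose response is $C^2$ with bounded first and second derivatives. Let $Z^*\in\mathcal E(G^*)$ have full rank, and put $m^*=B(Z^*)$. Let $\mathfrak g\subset\mathfrak A$ be a subspace such that $z^\top\Omega B(z)=0$ for all $\Omega\in\mathfrak g$ and all $z$ in a neighbourhood of $\mathcal R(Z^*)$. Suppose that*
$$\mathbb H\times\mathfrak g\ni(h,\Omega)\longmapsto h-G^*[DB(Z^*)h]-\Omega m^*\in\mathbb H\tag{4.3}$$
*is onto. Then, for every sufficiently small open neighbourhood $O$ of $Z^*$ and every $G$ sufficiently close to $G^*$ in cut norm, $\mathcal E(G)\cap O$ is a nonempty $C^1$ submanifold of dimension $\dim\mathfrak g$.*

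### 4.2 Persistent manifolds of equilibria

**Theorem 4.3.** *Let $T\ge2$ and $\varepsilon\in(0,1)$. There are a game with the properties in Lemma 4.1 and a cut-norm open set $\mathcal U\subset\mathcal W$ such that:*

(i) *for every $G\in\mathcal U$, the set $\mathcal E(G)$ contains a nonempty $C^1$ submanifold of dimension $\binom T2$;*

(ii) *every graphon is within $L^2$ distance $\varepsilon$ of $\mathcal U$.*

*Consequently, $\dim\mathcal E(G)=\binom T2$ for generic $G\in\mathcal U$.*

No game admits a dense set $\mathcal U$ satisfying (i). By (2.1), the map $Z\mapsto GB(Z)$ is a contraction for all $G$ near $0$.

*Proof.* Let $N=\binom{T+1}2$ and $\alpha=4N7^T/\varepsilon$, and take the game of Lemma 4.1.

**Step 1. Choice of the aggregate values.** On the box $Q=(6,6+1/\alpha)^T$, we have $b(z)=\alpha/\prod_tz_t$. Thus
$$4N/\varepsilon<b(z)<\alpha/2,\qquad\nabla b(z)z^\top=-b(z)\,(z_t/z_s)_{s,t}.$$
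Choose $z^1,\dots,z^N\in Q$ so that:

- (a) the matrices $z^k(z^k)^\top$ form a basis of the symmetric matrices;
- (b) the matrices $\nabla b(z^k)(z^k)^\top$ are linearly independent.

This is possible because the $N$ functions $z_sz_t$, $s\le t$, are linearly independent on $Q$, and so are the $T^2-T+1\ge N$ functions $1$ and $z_t/z_s$, $s\ne t$. Each condition therefore holds outside the zero set of a nonzero rational function on $Q^N$.

**Step 2. Construction of an equilibrium.** Given any graphon $\overline G$, choose a step graphon $S$ with values in $[\varepsilon/3,1-\varepsilon/3]$ and $\|S-\overline G\|_2<\varepsilon/2$. Divide each interval of $S$ into $2N$ equal parts, and let $Z^*$ take the values $\pm z^1,\dots,\pm z^N$ on them.

Let $\tau$ be the involution of $I$ that exchanges, by translation, the parts carrying $z^k$ and $-z^k$ in each interval. We call functions even or odd with respect to $\tau$. Set
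$$\Sigma=\frac1N\sum_kb(z^k)z^k(z^k)^\top,\qquad H(u,v)=(Z^{*u})^\top\Sigma^{-1}Z^{*v}.$$
By (a), $\Sigma$ is positive definite. Since $\Sigma$ dominates each of its summands,
$$(z^k)^\top\Sigma^{-1}z^k\le N/b(z^k)<\varepsilon/4.$$
The Cauchy–Schwarz inequality gives $|H|<\varepsilon/4$. For $\sigma\in(3/4,1)$ close to $1$, the kernel
$$G^*=\sigma S+H$$
is therefore a graphon with $\|G^*-\overline G\|_2<\varepsilon$. We choose $\sigma$ so that, in addition, $1/\sigma$ is not an eigenvalue of the finite-rank operator $DB(Z^*)^\top S$.

The function $m^*=B(Z^*)=b(Z^*)Z^*$ is odd, so $Sm^*=0$. Also $\int m^*(Z^*)^\top=\Sigma$, so $Hm^*=Z^*$. Hence $Z^*\in\mathcal E(G^*)$, and it has full rank by (a).

Moreover, $|m_0^*-m_1^*|\le1/2$, so $\mathcal R(Z^*)\subset\{|z_0-z_1|\le1/2\}$. By (4.2), $z^\top\Omega B(z)=0$ near $\mathcal R(Z^*)$ for every $\Omega\in\mathfrak A$.

**Step 3. Surjectivity.** We show that (4.3) is onto for $\mathfrak g=\mathfrak A$. Its range is closed because $G^*$ has finite rank. Let $\xi$ be orthogonal to the range. Then
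$$\xi=DB(Z^*)^\top(\sigma S\xi+H\xi),\qquad\langle\xi,\Omega m^*\rangle=0\quad(\Omega\in\mathfrak A).\tag{4.4}$$
At the values of $Z^*$, we have $DB(z)=b(z)\,\mathrm{Id}+z\nabla b(z)^\top$, so $DB(Z^*)$ is even. The operator $S$ annihilates odd functions and has even range, while $H$ has odd range. The even part of $\xi$ therefore solves $\xi_e=\sigma DB(Z^*)^\top S\xi_e$. It vanishes by the choice of $\sigma$.

Thus $S\xi=0$. Also $H\xi=AZ^*$, where $A=(\int\xi(Z^*)^\top)\Sigma^{-1}$. The first equation in (4.4) becomes
$$\xi=b(Z^*)AZ^*+\big((Z^*)^\top AZ^*\big)\nabla b(Z^*).$$
Multiplying by $(Z^*)^\top$ and integrating gives
$$A\Sigma=A\Sigma+\frac1N\sum_k\big((z^k)^\top Az^k\big)\nabla b(z^k)(z^k)^\top.$$
By (b), $(z^k)^\top Az^k=0$ for all $k$. By (a), $A$ is antisymmetric. Hence $\xi=Am^*$, and the second equation in (4.4) with $\Omega=A$ gives $\xi=0$.

**Step 4. Conclusion.** Lemma 4.2 yields (i) on a cut-norm open neighbourhood of $G^*$. The game does not depend on $\overline G$, so we take $\mathcal U$ to be the union of these neighbourhoods. The last assertion follows from Theorem 3.2. ∎

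**Remark 4.4.** Smooth graphons are dense in $\mathcal U$, and on them every hypothesis of [1, Theorem 3.6] holds. Their equilibrium aggregates, and hence their Bellman policies, are Lipschitz in the label. By [1, Theorem 5.4], each point of the manifold then gives approximate Nash equilibria of large finite networks converging to the graphon.

For $T\ge3$, the manifold is not an orbit of linear symmetries of the response. A linear map near the identity that commutes with $B$ near $z^1$ preserves $\prod_tz_t$. It is therefore diagonal with determinant one, and such maps account for only $T-1$ dimensions.

**Remark 4.5.** If $\varphi$ may depend on the receiving label, no bound in terms of $T\ge2$ alone is possible. Split $I$ into $k$ equal intervals $I_i$, and add to the state a permanent tag recording the player's interval. Put $\varphi_t^u((x,i),a)=k\mathbf 1_{I_i}(u)\varphi_t(x,a)$. The game splits into $k$ copies of the game above, played on the rescaled diagonal blocks of $G$. On the nonempty open set where all these blocks lie in $\mathcal U$, the equilibrium set has dimension at least $k\binom T2$.

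## 5 Sources of Generic Indeterminacy

In this section the game is homogeneous. We now also perturb the graphon by inserting small groups with arbitrary neighbourhoods, which test the response throughout $\mathcal R(Z)$. Let
$$\omega(z)=zB(z)^\top-B(z)z^\top\in\mathfrak A,$$
so that $\langle\Omega,\omega(z)\rangle=2z^\top\Omega B(z)$ for $\Omega\in\mathfrak A$, in the Frobenius inner product.

Let $\Delta_\ell(Z)$ be the largest Gram determinant of $\ell$ elements of $\omega(\mathcal R(Z))$, with $\Delta_0=1$. This function is continuous on $\mathbb H$, since $\mathcal R$ is Lipschitz for the Hausdorff distance.

Let $\theta=(w,g)$, where $w_1,\dots,w_n>0$, $\sum_iw_i<1$, and $g$ is a symmetric $n\times n$ matrix with entries in $(0,1)$. There are $p=n+\binom{n+1}2$ parameters. The graphon $G_\theta$ has consecutive intervals of lengths $w_i$, with weights $g_{ik}$, and the remaining labels are isolated. Its equilibria vanish on the isolated labels and are constant on the intervals, with values satisfying
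$$Z^i=\sum_kg_{ik}w_kB(Z^k),\qquad1\le i\le n.\tag{5.1}$$

**Lemma 5.1.** *Let $\ell\ge0$, $j\ge1$, and let $\mathcal O\subset\mathcal W$ be nonempty and open. There are $n$ and a nonempty open set $\Theta$ of parameters with the following property. For $\theta\in\Theta$, we have $G_\theta\in\mathcal O$, and for every $Z\in\mathcal E(G_\theta)$ with $\Delta_\ell(Z)\ge1/j$, the matrices $\omega(Z^1),\dots,\omega(Z^n)$ span at least $\ell$ dimensions.*

### 5.1 Proportional equilibria

Call an equilibrium *proportional* if $Z^u$ and $B(Z^u)$ are linearly dependent for almost every $u$. The equilibria constructed in Theorem 4.3 have this property.

**Theorem 5.2.** *Let $T\ge2$. For every homogeneous game and a generic graphon, the nonproportional equilibria form a set of dimension at most $\binom{T-1}2$. For each $T\ge3$, some homogeneous game has a manifold of nonproportional equilibria of this dimension on every graphon in a nonempty open set.*

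*Proof.* **Step 1. A lower bound on the span of $\omega$.** Let $Z$ be a nonproportional equilibrium of rank $r$, and let $W$ be the span of $\mathcal R(Z)$. Almost every $Z^u$ and $B(Z^u)$ lies in $W$, so $r\ge2$. By convexity and continuity, $\mathcal R(Z)$ contains a nonempty set $U$, open in $W$, on which $\omega\ne0$.

Let $\ell$ be the dimension of the span of $\omega(\mathcal R(Z))$. For $z\in U$, the matrix $A=\omega(z)/|\omega(z)|$ lies in the unit sphere of this span, has rank two, and has $z$ in its range. For such a matrix, $-2A^2$ is the orthogonal projection onto the range, so $(\mathrm{Id}+2A^2)z=0$. By Lemma 3.1(i), $U$ is $(\ell+1)$-rectifiable. Hence $\ell\ge r-1$.

Every nonproportional equilibrium thus belongs to one of the closed sets
$$C_{r,j}=\{Z:\operatorname{rank}Z\le r,\ \Delta_{r-1}(Z)\ge1/j\},\qquad2\le r\le T,\ j\ge1.$$
By Lemma 2.1(iii) and Baire's theorem, it suffices to prove, for fixed $r$ and $j$, that $\dim(\mathcal E(G)\cap C_{r,j})\le\binom{T-1}2$ for a dense set of $G$.

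**Step 2. Counting with variable masses.** Take $\Theta$ from Lemma 5.1 with $\ell=r-1$. Consider the pairs $(Z,\theta)$ with $\theta\in\Theta$ and $Z\in\mathcal E(G_\theta)\cap C_{r,j}$.

Let $W$ now be the span of $B(Z^1),\dots,B(Z^n)$, and let $q\le r$ be its dimension. It contains every $Z^k$ by (5.1). Some $\omega(Z^i)$ is nonzero, so $q\ge2$. Up to a finite union, we may fix $q$, $i$, and $q$ coordinates over which $W$ is the graph of a $(T-q)\times q$ matrix. We apply Lemma 3.1(i) successively.

- The vector $Z^i$ contributes $T$ parameters.
- The independent vectors $Z^i,B(Z^i)\in W$ impose $2(T-q)$ independent linear conditions on the matrix of $W$. This leaves $(q-2)(T-q)$ parameters.
- The other vectors $Z^k\in W$ contribute $(n-1)q$ parameters.
- By (2.2), $\sum_kw_k\omega(Z^k)=0$. This system has rank at least $r-1\ge q-1$, so $w$ contributes at most $n-q+1$ parameters.
- By (5.1), $g$ contributes $\binom{n-q+1}2$ parameters.

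The total is $p+\binom{T-1}2-\binom{T-q}2$. Lemma 3.1(ii) gives the required bound for almost every $\theta\in\Theta$.

**Step 3. Sharpness.** Take the game of Theorem 4.3 with horizon $T-1$. Before the terminal reward, insert a date at which the state does not move, the reward is $-a^2/2$, and $\varphi=1$. The equilibria of the new game are the pairs $(Z,G\mathbf 1)$, where $Z$ is an equilibrium of the old one.

At the equilibrium $Z^*$ of that proof, $G^*\mathbf 1=\sigma S\mathbf 1\ge\varepsilon/4$, so $b(Z^*)\,G^*\mathbf 1>1$. The vectors $(Z^*,G^*\mathbf 1)$ and $(b(Z^*)Z^*,1)$ are therefore independent. Nonproportionality is an open condition in $\mathbb H$, so it holds on the manifolds of Lemma 4.2 once the neighbourhoods are small enough. ∎

### 5.2 Exact dimension for analytic responses

**Theorem 5.3.** *Consider a homogeneous game whose response is real-analytic near the ball $\{|z|\le B_*\}$. Let*
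$$\mathfrak g=\{\Omega\in\mathfrak A:\ z^\top\Omega B(z)=0\text{ for all }|z|\le B_*\}.$$
*For a generic graphon, the full-rank equilibria form a possibly empty $C^1$ submanifold of dimension exactly $\dim\mathfrak g$. In particular, they are isolated if the functions $z_sB_t(z)-z_tB_s(z)$, $s<t$, are linearly independent on the ball.*

*Proof.* We may assume $B_*>0$. Multiplying $B$ by a cutoff equal to $1$ near the ball does not change the equilibria, and makes $B$ smooth with bounded derivatives. By analyticity, the identities defining $\mathfrak g$ hold near the ball.

Call a full-rank equilibrium *regular* if (4.3) is onto at it. By Lemma 4.2, it suffices to show that generically all full-rank equilibria are regular.

**Step 1. Openness.** Put $\ell=\binom T2-\dim\mathfrak g$. At a full-rank equilibrium, $\mathcal R(Z)$ has nonempty interior. By analyticity, $\omega(\mathcal R(Z))$ then spans the orthogonal complement $\mathfrak g^\perp$ of $\mathfrak g$ in $\mathfrak A$. Hence $Z$ lies in one of the closed sets
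$$C_j=\Big\{Z:\ \det\int B(Z)B(Z)^\top\ge1/j,\ \Delta_\ell(Z)\ge1/j\Big\}.$$
By (A.1) below, the operator (4.3) depends continuously on $(G^*,Z^*)$. Surjectivity is an open condition, so Lemma 2.1(ii) shows that the graphons for which every point of $\mathcal E(G)\cap C_j$ is regular form an open set.

**Step 2. Density.** Take $\Theta$ from Lemma 5.1. For $\Omega\in\mathfrak g$, define
$$\Psi(Z,\Omega,\theta)^i=Z^i-\sum_kg_{ik}w_km^k-\Omega m^i,\qquad m^i=B(Z^i).$$
We claim that $D\Psi$ is onto at $(Z,0,\theta)$ whenever $Z\in\mathcal E(G_\theta)\cap C_j$. The construction of Lemma 5.1 lets us make the isolated labels as few as we wish. The determinant bound in $C_j$ then ensures that the matrix $M$ with rows $m^1,\dots,m^n$ has rank $T$.

Let $(w_i\xi^i)_i$ be orthogonal to the range of $D\Psi$, and let $\Xi$ have rows $\xi^i$.

- Varying $g$ gives $\Xi M^\top+M\Xi^\top=0$. Since $M$ has rank $T$, this forces $\xi^i=Am^i$ for some $A\in\mathfrak A$.
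- Varying $w_k$ and using (5.1) gives $(AZ^k)^\top m^k=0$ for every $k$. The matrices $\omega(Z^k)$ span $\mathfrak g^\perp$, so $A\in\mathfrak g$.
- Varying $\Omega$ in the direction $A$ gives $\sum_iw_i|Am^i|^2=0$. Thus $\xi=0$.

Apply the parametric form of Sard's theorem on the open set where $D\Psi$ is onto. For almost every $\theta\in\Theta$ and every $Z\in\mathcal E(G_\theta)\cap C_j$, the range of (4.3) contains all functions that are constant on the $n$ intervals and vanish elsewhere. These include the range of $G_\theta$, so (4.3) is onto $\mathbb H$. The open sets of Step 1 are therefore dense, and Baire's theorem concludes the proof. ∎

## A Proofs of Lemmas

### A.1 Proof of Lemma 2.1

(i) By [1, Lemmas 3.3 and 3.4], the Bellman maximizer is unique and Lipschitz in $(z_t,V_{t+1})$, and the value function is Lipschitz in $z$, uniformly in the label. The Bellman policy is thus Lipschitz in $z$. It is measurable in the label by the measurable maximum theorem.

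By induction in the forward equation, the state laws are Lipschitz in $z$, and hence so is $B^u$. Boundedness follows from that of $\varphi$. Every optimal policy agrees with the Bellman policy at states of positive probability [1, Theorem 2.4 and Remark 2.5]. The consistency condition is therefore $Z=GB(Z)$.

(ii) By (2.1), $Z_n-GB(Z_n)\to0$. Since $G$ is compact and $B$ is bounded, a subsequence converges. Its limit lies in $\mathcal E(G)$ by continuity of $B$.

(iii) The set $\mathcal E(G)\cap C$ is compact by (ii). It has dimension at most $k$ if and only if, for every $j\ge1$, it has a finite cover by open balls whose diameters $d_i$ satisfy $\sum_id_i^{k+1/j}<1/j$. By (ii), such a cover remains a cover for all nearby graphons. Each of these countably many conditions is therefore open. ∎

### A.2 Proof of Lemma 3.1

(i) Let $h\in\mathbb R^e$; we may assume $q<e$. At every $x\in X$, some minor of $\Lambda(x)$ of order $e-q$ is nonzero. Where a given minor is nonzero, Cramer's rule expresses $e-q$ coordinates of any solution as locally Lipschitz functions of $x$ and the other $q$ coordinates. The solution set is thus covered by finitely many locally Lipschitz images of subsets of $X\times\mathbb R^q$.

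(ii) The set $Y$ is a countable union of sets $Y'$ of finite Hausdorff measure $\mathcal H^{p+k}$. The coarea inequality [11, Theorem 7.7], applied to the projection onto $\mathbb R^p$, states that
$$\int^*\mathcal H^k\{y:(y,\theta)\in Y'\}\,d\theta\le C\,\mathcal H^{p+k}(Y').$$
Almost every slice of $Y$ therefore has $\sigma$-finite $\mathcal H^k$ measure. ∎

### A.3 Proof of Lemma 4.1

The value function will multiply the factors $\beta_s(z_s)$ of future dates, and the state law those of past dates.

**Definition of the game.** Let $\mathcal X=\{0,1,2,3,4\}$ and $\chi_i=\mathbf 1_{\{i\}}-\mathbf 1_{\{0\}}$ for $1\le i\le4$. Let $\delta=1/20$ and $0<\rho\le\delta$. For $(x,a,s)\in\mathcal X\times[-1,1]\times\mathbb R$, put $p_0=0$ and
$$(p_1,p_2)=\begin{cases}\big(\delta a\chi_1(x),\ \delta a\chi_3(x)\big),&t=0,\\[2pt]\big(\delta\beta_t(s)[\chi_1(x)+s\chi_2(x)],\ \delta a\big),&t\ge1,\end{cases}$$
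$$p_3=\delta\beta_t(s)\chi_3(x),\qquad p_4=\rho a\beta_t(s)\chi_3(x).$$
Define
$$P_t(i\mid x,a,s)=\frac15+p_i-\frac15\sum_kp_k.$$
Since $|\beta_t(s)|\le1$ and $|s\beta_t(s)|\le1$, we have $|p_i|\le1/10$. Thus $P_t$ is a positive probability kernel, affine in $a$, and the conditional mean of $\chi_i(X_{t+1})$ is $p_i$.

Let $X_0$ be uniform on $\{1,3\}$. Take $r_t=-a^2/2$, $r_T=\chi_1$, and
$$\varphi_0(x,a)=2\alpha\delta^{-T}a\chi_1(x),\qquad\varphi_t(x,a)=2\alpha\rho^{-1}\delta^{-T}\chi_4(x)\quad(t\ge1).$$

**Verification of the assumptions.** Assumption 1 holds with $C_r=1$, $C_P=1/(20T)$ and $\epsilon_r=1/2$. Among the derivatives $\partial_ap_i$, only $\partial_ap_4$ depends on $s$. We may therefore take $L_{f,Z}=2T\rho\max_t\|\beta_t'\|_\infty$. The constant $L_\varphi=2\alpha\delta^{-T}$ does not depend on $\rho$. For small $\rho$, (2.3) holds for every graphon.

**Computation of the response.** Fix $z$, and set $z_T=0$ and $v_t=\delta^{T-t}\prod_{s=t}^{T-1}\beta_s(z_s)$. We claim that
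$$V_t=v_t\chi_1+z_tv_t\chi_2+\text{constant},\qquad1\le t\le T.$$
This holds at $T$. If it holds at $t+1$, the Bellman objective at time $t$ is, up to a constant,
$$-a^2/2+v_{t+1}p_1+z_{t+1}v_{t+1}p_2.$$
For $t\ge1$, the maximizer in every state is $a_t=\delta z_{t+1}v_{t+1}\in(-1,1)$, and the claim follows at $t$. For $t=0$, the maximizer is $\delta v_1$ in state $1$ and $\delta z_1v_1$ in state $3$. In particular,
$$\mathbb E[\varphi_0(X_0,a_0)]=\alpha\delta^{1-T}v_1=\alpha\prod_{s\ge1}\beta_s(z_s).$$
The forward equation gives $n_t:=\mathbb E\chi_3(X_t)=\frac12\delta^t\prod_{s<t}\beta_s(z_s)$. Hence, for $1\le t<T$,
$$\mathbb E\chi_4(X_t)=\rho\,\delta z_tv_t\,\beta_{t-1}(z_{t-1})\,n_{t-1}=\frac{\rho\delta^T}2\,z_t\prod_{s<T}\beta_s(z_s).$$
This is (4.1). ∎

### A.4 Proof of Lemma 4.2

Define $F_G(Z,\Omega)=Z-GB(Z)-\Omega m^*$ on $\mathbb H\times\mathfrak g$. Taylor's formula gives
$$\|B(Z+h)-B(Z)-DB(Z)h\|_{L^1}\le C\|h\|_{L^2}^2.$$
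Every graphon maps $L^1$ into $L^2$ with norm at most $1$, so $F_G$ is Fréchet differentiable. Similarly,
$$\|G\,DB(Z)-G'DB(Z')\|_{\rm op}\le C\|G-G'\|_{\rm op}+C\|Z-Z'\|_{L^2}.\tag{A.1}$$
By (2.1), $F_G$ and its derivative are jointly continuous when $G$ is given the cut norm.

At $(G^*,Z^*,0)$, the derivative is (4.3), a surjective Fredholm operator of index $\dim\mathfrak g$. We apply the implicit function theorem with $G$ as a continuous parameter. For small neighbourhoods $O$ of $Z^*$ and $O'$ of $0$, and for $G$ near $G^*$, the zeros of $F_G$ in $O\times O'$ form a nonempty $C^1$ manifold of dimension $\dim\mathfrak g$.

It remains to prove that $\Omega=0$ at each such zero. Put $m=B(Z)$. For almost every $u$, the vector $Z^u=(Gm)^u+\Omega m^{*u}$ lies within
$$\|m-m^*\|_{L^1}+|\Omega|B_*$$
of $\mathcal R(Z^*)$. For small $O$ and $O'$, the hypothesis therefore gives $\langle Z,\Omega m\rangle=0$. Pairing $F_G(Z,\Omega)=0$ with $\Omega m$ and using (2.2), we obtain
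$$0=\langle\Omega m^*,\Omega m\rangle\ge\big(c-B_*\|m-m^*\|_{L^2}\big)|\Omega|^2,$$
where $c>0$ is the least eigenvalue of $\int m^*(m^*)^\top$. For small $O$, this forces $\Omega=0$. ∎

### A.5 Proof of Lemma 5.1

Choose a step graphon in $\mathcal O$ with $n_0$ intervals and values in $(0,1)$. Fix $\delta>0$ and a finite subset of $(0,1)^{n_0}$ that is $\delta/2$-dense in $[0,1]^{n_0}$ for the maximum norm.

Shorten the intervals slightly. In part of the freed space, insert one new interval for each point of the finite set, and use that point as its vector of weights to the old intervals. Give weight $1/2$ to all pairs of new intervals, and leave the remaining labels isolated.

If the freed length is small enough, the resulting parameter has an open neighbourhood $\Theta$ on which:

- $G_\theta\in\mathcal O$;
- the old intervals have total length greater than $1-\delta$;
- the vectors $(g_{ik})_{k\le n_0}$, $1\le i\le n$, are $\delta$-dense in $[0,1]^{n_0}$.

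Let $\theta\in\Theta$ and $Z\in\mathcal E(G_\theta)$. Every point of $\mathcal R(Z)$ is within $\delta B_*$ of $\sum_{k\le n_0}\gamma_kw_kB(Z^k)$ for some $\gamma\in[0,1]^{n_0}$. By (5.1), it is then within $3\delta B_*$ of some $Z^i$.

The Gram determinant of $\omega(z^1),\dots,\omega(z^\ell)$ is uniformly continuous for $|z^i|\le B_*$. Choose $\delta$ so that moving each point by at most $3\delta B_*$ changes it by less than $1/j$. If $\Delta_\ell(Z)\ge1/j$, then some $\ell$ of the matrices $\omega(Z^i)$ are linearly independent. Any smaller $\delta$ works as well, so the isolated labels can have arbitrarily small measure. ∎
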